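# Lagrange multipliers in Banach spaces by nested balls

Claude

*Autonomous unpublished manuscript*

Craven's multiplier theorem concerns a differentiable vector-valued objective $f$ and a continuously differentiable constraint $h$ between real Banach spaces. At a zero of $h$ where $h'$ has full rank, $f$ is stationary subject to $h=0$ exactly when $f'$ factors through $h'$ by a continuous linear map. A short proof is given, with full rank relaxed to surjectivity. One sequence of nested balls leads to one inequality, and that inequality defines the multiplier. The proof uses Baire's theorem and the mean value inequality, but no open mapping, implicit function or tangent space theorem.

## 1. The multiplier theorem

Throughout, $X$ and $Z$ are real Banach spaces, $U\subset X$ is open, and derivatives are Fréchet derivatives. The closed ball with centre $x$ and radius $r>0$ is written $B(x,r)$. Theorem 1 below contains the main theorem of Craven [4, Theorem 1]. Its proof needs one lemma, and quotes only two results.

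*Baire's theorem.* If countably many closed sets cover a Banach space, then one of them has an interior point.

*The mean value inequality.* If $g:U\to Z$ is differentiable and $\|g'\|\le k$ on a ball $D\subset U$, then $\|g(x)-g(y)\|\le k\|x-y\|$ for all $x,y\in D$.

**LEMMA 1.** (Compare Lyusternik [12], Graves [7].) *Let $h:U\to Z$ be differentiable, let $h'$ be continuous at $a\in U$, and let $A=h'(a)$ map $X$ onto $Z$. Then there are $c>0$ and a ball $D\subset U$ centred at $a$ such that every ball $B(x,r)\subset D$ with $\|h(x)\|\le cr$ contains a zero of $h$.*

**Proof.** Let $K$ be the closure of $A(B(0,1))$. The sets $K,2K,3K,\dots$ cover $Z$, so $K$ has an interior point. Being convex and symmetric, $K$ contains some ball $B(0,2c)$. Choose $D$ so that $\|h'-A\|\le c/2$ on $D$.

Call a ball $B(x,r)\subset D$ *good* if $\|h(x)\|\le cr$. In that case $h(x)\in (r/2)K$, so there is $u\in X$ with
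$$\|u\|\le r/2,\qquad \|h(x)-Au\|\le cr/4 .$$
Then $B(x-u,r/2)\subset B(x,r)$, and the mean value inequality for $h-A$ gives
$$\|h(x-u)\|\le\|h(x)-Au\|+(c/2)\|u\|\le cr/2 .$$
Thus every good ball contains a good ball of half the radius. Repetition gives nested good balls which, since $X$ is complete, shrink to a point of the first ball. The values of $h$ at their centres tend to $0$, so by continuity $h$ vanishes at that point. ∎

**DEFINITION 1.** Let $f$ map $U$ into a normed space, and let $h(a)=0$. Then $f$ is *stationary at $a$ subject to $h=0$* if $f(x)-f(a)=o(\|x-a\|)$ as $x\to a$ through zeros of $h$.

**THEOREM 1.** *Let $X,Z$ be real Banach spaces, $Y$ a real normed space, and $a$ a point of the open set $U\subset X$. Let $f:U\to Y$ be differentiable at $a$. Let $h:U\to Z$ be differentiable, with $h(a)=0$, with $h'$ continuous at $a$, and with $h'(a)$ surjective. Then $f$ is stationary at $a$ subject to $h=0$ if and only if*
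$$f'(a)=M\circ h'(a) \tag{$*$}$$
*for some continuous linear map $M:Z\to Y$.*

**REMARK.** A map of full rank in the sense of [4] is surjective by definition (see Section 2). So Theorem 1 applies whenever Craven's theorem does. The completeness of $Y$ and the density of $f(U)$ and $h(U)$, which are assumed there, are not used.

**Proof.** Translate so that $a=0$, and put $A=h'(0)$, $L=f'(0)$. Since $f(x)-f(0)=Lx+o(\|x\|)$, stationarity means that
$$Lx=o(\|x\|)\quad\text{as } x\to0 \text{ through zeros of } h. \tag{1}$$
Along these zeros $Ax=Ax-h(x)=o(\|x\|)$, so $(*)$ implies (1).

Conversely, assume (1), and take $c$ and $D$ from Lemma 1. Fix any $v\in X$ and any $s>\|Av\|/c$. Since $h(tv)=tAv+o(t)$, the ball $B(tv,ts)$ is good for all small $t>0$, and so contains a zero $x_t$ of $h$. As $\|x_t\|\le t(\|v\|+s)$, (1) gives $Lx_t=o(t)$. Hence
$$t\|Lv\|\le\|L(tv-x_t)\|+\|Lx_t\|\le ts\|L\|+o(t).$$
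Divide by $t$, let $t\to0$, and then let $s$ decrease to $\|Av\|/c$. This gives
$$\|Lv\|\le c^{-1}\|L\|\,\|Av\|\qquad\text{for all } v\in X. \tag{2}$$
By (2), $Av=Aw$ implies $Lv=Lw$. So $M(Av)=Lv$ defines a linear map on $A(X)=Z$, and (2) says that $\|M\|\le\|L\|/c$. ∎

**REMARKS.** The proof is now complete, and nothing below is needed for it.

The shortest earlier route known to me at this generality is the Lyusternik–Graves argument. See [9, Sections 1.1–1.2] and, for scalar objectives, [11, Sections 9.2–9.3]. With $N(\cdot)$ denoting the null space, it has five stages.

1. Baire's theorem shows that $Au=z$ is approximately solvable with a bound on $u$.
2. An iteration makes the solution exact. This is the open mapping theorem.
3. A second iteration, using these exact solutions, solves $h(x)=0$.
4. The tangent space of the constraint set is identified with $N(A)$, whence $N(A)\subset N(L)$.
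5. The open mapping theorem, or a corollary of it, turns this inclusion into a continuous factorization, as in [4, Lemma 1].

The present proof keeps stage 1. It omits stage 2, because each step of stage 3 already makes an error through the nonlinearity of $h$, and can absorb an error in the linear equation as well. In stage 3 the nesting keeps the iterates in $D$, makes them converge and locates their limit, so no series has to be estimated. Stages 4 and 5 are replaced by (2): testing every direction $v$, rather than only those in $N(A)$, gives the existence and the continuity of $M$ together. Short proofs by penalization and compactness, such as [8], concern scalar minima in finite dimensions and do not give Theorem 1.

What is offered here is this shorter arrangement, and its ingredients are classical. Lemma 1 is a form of the Lyusternik–Graves theorem with the distance estimate of Ioffe and Tikhomirov [10], and the correction $x\mapsto x-u$ comes from [12] and [7]. That approximate solvability suffices in such iterations is the density principle of Pták [13] and of Dmitruk, Milyutin and Osmolovskii [5]; see also [9, Section 3.2] and [2]. Comparing $tv$ with a nearby feasible point is the idea behind exact penalization [3, Section 2.4], and Azé [1] relates distance estimates to multipliers for scalar objectives. The passage from (2) to $M$ is the standard factorization argument, as in Douglas [6].

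## 2. Constraints of full rank

This section shows that Craven's statement includes constraints for which $X$ has no splitting of the kind required by the implicit function theorem.

**DEFINITION 2.** (Craven [4].) A linear map $A:X\to Z$ has *full rank* if $X$ is an algebraic direct sum $X_1\oplus X_2$, where $A$ maps $X_1$ bijectively onto $Z$ and the closure of $X_1$ is neither $\{0\}$ nor $X$.

**LEMMA 2.** *A continuous linear map $A:X\to Z$ has full rank if and only if it is surjective, $Z\ne\{0\}$ and $N(A)\neq\{0\}$.*

**Proof.** Let $A$ have full rank. Then $A$ is surjective, and $Z\ne\{0\}$ because $X_1\ne\{0\}$. Since the proper subspace $X_1$ already maps onto $Z$, $A$ is not injective.

Conversely, take $0\ne e\in N(A)$. By the Hahn–Banach theorem there is a closed hyperplane $H$ with $X=H\oplus\mathbb{R}e$, and then $A(H)=Z$. Let $X_1$ be an algebraic complement of $H\cap N(A)$ in $H$. Then $A$ maps $X_1$ bijectively onto $Z$, so $X=X_1\oplus N(A)$ and $X_1\neq\{0\}$. The closure of $X_1$ lies in $H\ne X$. ∎

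**REMARK.** The quotient map $\ell^\infty\to\ell^\infty/c_0$ therefore has full rank, although its null space $c_0$ has no closed complement [14]. The proof of [4, Lemma 3] inverts the derivative on the closure of $X_1$, which is possible only when $X_1$ is closed. The proof in Section 1 covers Definition 2 whether or not $X_1$ is required to be closed.

## 3. An application to linear maps

Since the open mapping theorem was not used, it can be recovered as a linear case of Theorem 1.

**THEOREM 2.** (Banach–Schauder.) *Let $A$ be a continuous linear map of the real Banach space $X$ onto the real Banach space $Z$. Then there is a constant $k$ such that each $z\in Z$ equals $Ax$ for some $x$ with $\|x\|\le k\|z\|$.*

**Proof.** In Theorem 1 take $a=0$, $h=A$, and $f$ the quotient map of $X$ onto $Y=X/N(A)$. As $f$ vanishes on the zeros of $h$, it is stationary, so $f=M\circ A$ with $M$ continuous. By the definition of the quotient norm,
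$$\inf\{\|x\|:Ax=z\}=\|Mz\|\le\|M\|\,\|z\| .$$
Any $k>\|M\|$ will therefore serve. ∎

**REMARK.** Every proof of Theorem 1 thus yields the open mapping theorem. The usual proof of that special case takes one category argument and one iteration, and Section 1 obtains the nonlinear theorem with one of each.

## References

[1] D. Azé, "Characterizations of the Lagrange-Karush-Kuhn-Tucker property", preprint, Optimization Online (2014).

[2] R. Cibulka, "On almost regular mappings", arXiv:2307.07274 (2023).

[3] F.H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[4] B.D. Craven, "A generalization of Lagrange multipliers", *Bull. Austral. Math. Soc.* 3 (1970), 353–362.

[5] A.V. Dmitruk, A.A. Milyutin and N.P. Osmolovskii, "Lyusternik's theorem and the theory of extrema" (Russian), *Uspekhi Mat. Nauk* 35, no. 6 (1980), 11–46.

[6] R.G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space", *Proc. Amer. Math. Soc.* 17 (1966), 413–415.

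[7] L.M. Graves, "Some mapping theorems", *Duke Math. J.* 17 (1950), 111–114.

[8] G. Haeser and D. Oliveira dos Santos, "A simple proof of existence of Lagrange multipliers", arXiv:2402.05335 (2024).

[9] A.D. Ioffe, "Metric regularity – a survey", arXiv:1505.07920 (2015).

[10] A.D. Ioffe and V.M. Tikhomirov, *Theory of extremal problems* (North-Holland, Amsterdam, 1979).

[11] D.G. Luenberger, *Optimization by vector space methods* (Wiley, New York, 1969).

[12] L.A. Lyusternik, "On conditional extrema of functionals" (Russian), *Mat. Sb.* 41 (1934), 390–401.

[13] V. Pták, "A quantitative refinement of the closed graph theorem", *Czechoslovak Math. J.* 24 (1974), 503–506.

[14] R. Whitley, "Projecting $m$ onto $c_0$", *Amer. Math. Monthly* 73 (1966), 285–286.
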